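\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Temporal Envy-Freeness up to $O(\log^3 nm)$ Items,\\ in Every Window of Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible items arrive in a known order and are assigned irrevocably to
$n$ agents with additive values. Envy-freeness up to one item cannot always
be maintained after every arrival. For chores, Teh (2026) and Chen (2026)
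showed that it cannot even be maintained up to a finite factor. We show that
removing polylogarithmically many items is enough, with no multiplicative
loss. Every instance with $m$ goods, chores, or both has an allocation that
is envy-free up to $O(\log^3(nm))$ items after every arrival. In this bound,
$m$ can be replaced by the largest number $B$ of binary orders of magnitude
that occur among one agent's nonzero values. For $b$-bit integer values,
$O(\log^3(nb))$ removals therefore suffice however long the sequence is.

The same allocation meets the guarantee in every window of consecutive
rounds, when only the items of that window are counted. For this stronger
requirement, a dependence on $B$ is unavoidable: for every fixed $n\ge2$,
some instances need $\Omega(\log B/\log\log B)$ removals, even if an
arbitrary finite factor is allowed. Our upper bound is an existence result.
\end{abstract}

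\section{Introduction}

A group that shares duties or resources over a long period does not wait
until the end to ask whether the division is fair. Its members compare what
they have received so far, and also what they have received this week or
this year. A schedule fixed in advance should withstand all of these
comparisons.

For a single comparison, the usual standard is \emph{envy-freeness up to one
item} (EF1), which can always be met with additive values
\citep{Lipton,Aziz}. \emph{Temporal EF1} (TEF1) asks for EF1 after each
arrival, with the whole sequence known to the planner. It is attainable for
two agents, but not for three \citep{He,Elkind}. For chores the failure is
severe: \citet{Teh} and \citet{Chen} gave instances with three agents and
nine chores on which any prescribed multiplicative relaxation of TEF1 fails.

These instances exploit the fact that only one chore may be removed. They
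leave open how large the conflict between time and envy-freeness is. Write
TEF$k$ for the requirement that, after every arrival, any envy can be
eliminated by removing $k$ items. Is a small $k$ always enough, even with
many agents and a long sequence?

The standard way to meet many constraints with one allocation is discrepancy
theory, which makes all bundles nearly equal in every agent's eyes. This
cannot give an error below order $\sqrt n$, even for $0/1$ values and a
single comparison at the end \citep{MM}. A smaller bound has to use
disagreement between agents to their advantage. A static algorithm does so
by letting agents pick favorite items. In the temporal setting, an agent's
favorites may arrive too late to help her.

We also consider comparisons that do not start in the first round. Suppose
that $q$ chores with costs $(1,0)$ for two agents are followed by $q$ chores
with costs $(1,1)$. Give the first $q$ chores to the second agent and the
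rest to the first. Nobody is envious after any round, yet the first agent
does all the work in the second half. We call an allocation \emph{window
EF$k$} if its restriction to every interval of rounds is envy-free up to $k$
items. This implies TEF$k$ and, for $q>k$, excludes the schedule above.

\subsection{Our Results}

The \emph{scale} of a nonzero number $x$ is $\lfloor\log_2|x|\rfloor$. Let
$B$ be the largest number of distinct scales among the values of one agent.
Thus $B$ is at most the number $m$ of items.

\paragraph{Polylogarithmically many removals suffice.}
Our main result, in Section~\ref{sec:upper}, is that every additive instance
has a window EF$k$ allocation, and hence a TEF$k$ allocation, with
$k=O(\log^3(nB))$. All items are assigned, an item may be a good for one
agent and a chore for another, and there is no multiplicative loss. We know
of no earlier bound for exact TEF$k$ that is subpolynomial in both $n$ and
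$m$.

\paragraph{For windows, the number of scales matters.}
Section~\ref{sec:lower} shows that no function of $n$ alone bounds the
number of removals needed for window fairness. This holds already for two
agents, for whom TEF1 is always attainable. For every fixed $n$, the worst
case thus lies between $\Omega(\log B/\log\log B)$ and $O(\log^3B)$. The
lower bound does not apply to TEF$k$.

Table~\ref{tab} lists the bounds. The main text describes the constructions,
and the appendices contain the complete proofs.

\begin{table}[t]
\caption{Number $k$ of removed items for additive values. Every upper bound
also holds for TEF$k$.}
\label{tab}
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Instances & Window EF$k$ & Ref.\\
\midrule
At most $B$ scales per agent & $O(\log^3(nB))$ suffice & Thm.~\ref{thm:main}\\
Arbitrary real values & $O(\log^3(nm))$ suffice & Cor.~\ref{cor}\\
$b$-bit integer values, any $m$ & $O(\log^3(nb))$ suffice & Cor.~\ref{cor}\\
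Fixed $n\ge2$, only goods or only chores & $\Omega(\log B/\log\log B)$ can be needed & Thm.~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Temporal fair division.}
The model is due to \citet{He} and \citet{Elkind}. Besides the impossibility
above, \citet{Teh} proved that deciding TEF1 existence for chores is
NP-complete. \citet{Chen} obtained temporal proportionality up to one item
for goods and for chores, and a $1/(n-1)$ approximation of TEF1 for goods.
The closest positive result is that of \citet{Choi}, who gave an online
TEF$\lceil q/2\rceil$ rule for $q$ item types. Our bound for that case is
$O(\log^3(nq))$, but it uses knowledge of the future. \citet{Cookson}
studied fairness within days together with fairness across days. Days and
prefixes are both windows.

\paragraph{Online allocation.}
\citet{Benade} and \citet{Halpern} bounded additive envy in units of the
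largest possible item value. Such a bound does not imply EF$k$, since the
items available for removal may all be much smaller. \citet{Cohen} showed
that a random allocation of goods is $(1-\varepsilon)$-EF$k$ at the end for
logarithmic $k$, with high probability. The factor $1-\varepsilon$ absorbs
random fluctuations that an exact guarantee has to control.

\paragraph{Techniques.}
Several ingredients have precedents. Agents who choose from a common menu do
not envy one another \citep{Varian}, and centering their choices around an
equal split is related to the allocation rules that \citet{Freeman} derived
from scoring rules. We correct random errors by feedback, as in the
self-balancing walk of \citet{ALS}, and separately for each scale, as do
\citet{Cohen}. Treating an agent's largest items apart from the rest follows
\citet{MS}. We stabilize choices by random perturbation as in \citet{KV},
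and our recursive splitting of time is in the spirit of tree-partitions
\citep{DO}. The lower bound uses the tree hypergraph of \citet{PTT} with
geometric costs like those of \citet{Teh}; see \citet{CU} for related
coloring obstructions.

\section{Model and Preliminaries}

There are $n\ge2$ agents and $m\ge1$ items, and item $t\in[m]$ arrives in
round $t$. Agent $i$ has an additive valuation $v_i$ with real item values.
An item is a \emph{good} for her if its value is positive and a \emph{chore}
if it is negative. An allocation is a partition $(A_1,\dots,A_n)$ of $[m]$.
A \emph{window} is a set of consecutive rounds. We take $B=1$ if all values
are zero.

\begin{definition}[TEF$k$ and window EF$k$]
An allocation is \emph{EF$k$ on a window $W$} if, for all agents $i\ne j$,
there is a set $Y$ of at most $k$ items such that
\[
 v_i\bigl((A_i\cap W)\setminus Y\bigr)\ge v_i\bigl((A_j\cap W)\setminus Y\bigr).
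\]
It is \emph{TEF$k$} if it is EF$k$ on $[t]$ for every $t$, and \emph{window
EF$k$} if it is EF$k$ on every window.
\end{definition}

For $\alpha\ge1$, the relaxation \emph{$\alpha$-EF$k$} multiplies the
left-hand side by $\alpha$ in an instance of goods, and the right-hand side
by $\alpha$ in an instance of chores.

We treat valuations as vectors indexed by items, and write $\one_S$ and
$\one_g$ for indicator vectors. Products of vectors are coordinatewise, and
$\sgn0=0$. The \emph{span} of a set of items is the smallest interval
containing it. The span of a vector is the span of its support.

\section{Unboundedly Many Removals for Windows}
\label{sec:lower}

We begin with the reason that our guarantee involves a parameter other than
$n$.

\begin{theorem}\label{thm:lower}
For all $n\ge2$, $k\ge1$, and $\alpha\ge1$, there is an $n$-agent instance
with at most $2(nk)^{k+1}$ chores in which no allocation is $\alpha$-EF$k$
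on every window. The same holds for goods. In particular, for fixed $n$,
window EF$k$ can require $k=\Omega(\log B/\log\log B)$.
\end{theorem}

The chores are the vertices of a tree and arrive in depth-first order. For
all agents but the first, every set of siblings dominates some window. This
forces the first agent to take a chore from each such set, and hence all
chores on some path from the root to a leaf. Her own costs make every such
path dominate a prefix. Appendix~\ref{app:lower} gives the details.

\section{Polylogarithmically Many Removals Suffice}
\label{sec:upper}

\begin{theorem}\label{thm:main}
Every instance with $n\ge2$ agents, additive real values, and at most $B$
scales per agent admits a window EF$k$ allocation with $k=O(\log^3(nB))$.
The implied constant is absolute.
\end{theorem}

Bounding $B$ gives the following special cases.

\begin{corollary}\label{cor}
Every additive instance admits a window EF$k$ allocation, and hence a TEF$k$
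allocation, with $k=O(\log^3(nm))$. One may take $k=O(\log^3(nb))$ if all
values are integers of magnitude less than $2^b$, and $k=O(\log^3(nq))$ if
each agent has at most $q$ distinct values.
\end{corollary}

\subsection{Correcting Each Agent Separately}

We give item $t$ to agent $j$ with probability $1/n+\nu_j(t)-\bar\nu(t)$,
where $\nu_j(t)$ is a small adjustment and $\bar\nu(t)$ is the average
adjustment. The average cancels in every comparison of two bundles, so each
agent can be steered separately. When $j$ receives more or less than
expected, her later adjustments undo the error exactly, according to her own
values.

Another agent $i$ may value the error and its correction differently. She
then sees a random remainder, which is large only where $i$ and $j$ disagree
about the relative values of items.

\subsection{Paying for Disagreement}

The adjustments also contain fixed \emph{tilts}, which the agents choose
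from common menus. Where $i$ and $j$ disagree, they choose differently, and
$i$ strictly prefers her own choice. The central estimate
(Lemma~\ref{lem:strong}) is that this advantage is proportional to the
variance of the remainder, up to logarithmic factors. Large envy then has
exponentially small probability for each pair of agents. This is how we
avoid the $\sqrt n$ barrier.

There are two tilts. A \emph{weak} tilt acts on all items with a very small
amplitude. It pays for tiny disagreements, and it protects windows that
contain very many disagreements. Each remaining window has only polynomially
many items, in $n$ and $B$, that need more care. A \emph{strong} tilt acts
on these.

Finally, a union bound over all windows would introduce a dependence on $m$.
We replace it by a rounding lemma for adaptive processes
(Lemma~\ref{lem:round}), whose loss depends only on how many constraints are
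in progress at one time. Appendix~\ref{app:main} contains the full proof.

\section{Conclusion}

With one removed chore, temporal envy-freeness admits no finite
approximation. With $O(\log^3(nB))$ removed items it holds exactly, for
goods and chores together, and in every window.

Three questions remain. For prefixes alone, can the dependence on $B$ be
removed while keeping $k$ polylogarithmic in $n$? We cannot even rule out
that TEF2 allocations always exist. For windows, what is the correct power
of $\log B$? Finally, we have not analyzed the running time of our
construction. Is there a simple and efficient rule with the same guarantee?

\begin{thebibliography}{99}\small
\bibitem[Alweiss et~al.(2021)]{ALS} R.~Alweiss, Y.~P. Liu, and M.~Sawhney. Discrepancy minimization via a self-balancing walk. \emph{STOC}, 2021.
\bibitem[Aziz et~al.(2022)]{Aziz} H.~Aziz, I.~Caragiannis, A.~Igarashi, and T.~Walsh. Fair allocation of indivisible goods and chores. \emph{Autonomous Agents and Multi-Agent Systems}, 2022.
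\bibitem[Benad\`e et~al.(2024)]{Benade} G.~Benad\`e, A.~M. Kazachkov, A.~D. Procaccia, A.~Psomas, and D.~Zeng. Fair and efficient online allocations. \emph{Operations Research}, 2024.
\bibitem[Chekan and Ueckerdt(2022)]{CU} V.~Chekan and T.~Ueckerdt. Polychromatic colorings of unions of geometric hypergraphs. \emph{WG}, 2022.
\bibitem[Chen(2026)]{Chen} T.~Chen. Temporal fair division: Simultaneous guarantees for goods and chores. arXiv:2611.23782, 2026.
\bibitem[Choi et~al.(2026)]{Choi} K.-W. Choi, M.~Li, and N.~Teh. Temporal fair division of indivisible mixed manna: Tractable settings. arXiv:2608.20033, 2026.
\bibitem[Cohen et~al.(2026)]{Cohen} S.~Cohen, N.~Teh, and M.~Wooldridge. Online fair division under an oblivious adversary. arXiv:2609.28333, 2026.
\bibitem[Cookson et~al.(2025)]{Cookson} B.~Cookson, S.~Ebadian, and N.~Shah. Temporal fair division. \emph{AAAI}, 2025.
\bibitem[Ding and Oporowski(1995)]{DO} G.~Ding and B.~Oporowski. Some results on tree decomposition of graphs. \emph{Journal of Graph Theory}, 1995.
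\bibitem[Elkind et~al.(2025)]{Elkind} E.~Elkind, A.~Lam, M.~Latifian, T.~Y. Neoh, and N.~Teh. Temporal fair division of indivisible items. \emph{AAMAS}, 2025.
\bibitem[Freeman et~al.(2024)]{Freeman} R.~Freeman, J.~Witkowski, J.~Wortman Vaughan, and D.~M. Pennock. An equivalence between fair division and wagering mechanisms. \emph{Management Science}, 2024.
\bibitem[Halpern et~al.(2025)]{Halpern} D.~Halpern, A.~Psomas, P.~Verma, and D.~Xie. Online envy minimization and multicolor discrepancy: Equivalences and separations. arXiv:2502.14624, 2025.
\bibitem[He et~al.(2019)]{He} J.~He, A.~D. Procaccia, A.~Psomas, and D.~Zeng. Achieving a fairer future by changing the past. \emph{IJCAI}, 2019.
\bibitem[Kalai and Vempala(2005)]{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 2005.
\bibitem[Lipton et~al.(2004)]{Lipton} R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. \emph{EC}, 2004.
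\bibitem[Manurangsi and Meka(2025)]{MM} P.~Manurangsi and R.~Meka. Tight lower bound for multicolor discrepancy. arXiv:2504.18489, 2025.
\bibitem[Manurangsi and Suksompong(2022)]{MS} P.~Manurangsi and W.~Suksompong. Almost envy-freeness for groups: Improved bounds via discrepancy theory. \emph{Theoretical Computer Science}, 2022.
\bibitem[Pach et~al.(2009)]{PTT} J.~Pach, G.~Tardos, and G.~T\'oth. Indecomposable coverings. \emph{Canadian Mathematical Bulletin}, 2009.
\bibitem[Teh(2026)]{Teh} N.~Teh. Closing gaps in temporal fair division for chores. arXiv:2611.25892, 2026.
\bibitem[Varian(1974)]{Varian} H.~R. Varian. Equity, envy, and efficiency. \emph{Journal of Economic Theory}, 1974.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $r=(n-1)k+1$ and take the complete $r$-ary tree of depth $k+1$. The
items are its non-root vertices, arriving in preorder, so
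$m\le2(nk)^{k+1}$. Fix $h>\alpha m$. The \emph{level weight} of an item is
$h^{-d}$, where $d$ is its depth. Its \emph{path weight} is $h^p$, where $p$
is its position in postorder. We use two facts.
\begin{enumerate}
\item The proper descendants of an internal vertex form a window. In level
weight, each child exceeds $\alpha$ times the total of all non-children in
this window.
\item In the prefix ending at a leaf, every item off the path to that leaf
precedes the leaf in postorder. In path weight, each of the $k+1$ path items
therefore exceeds $\alpha$ times the total of all off-path items in this
prefix.
\end{enumerate}

For chores, let the costs of agent $1$ be the path weights, and let all
other agents have the level weights. Suppose that agent $1$ receives no
child of some internal vertex. Then another agent receives $k+1$ of its
children, and by the first fact she violates $\alpha$-EF$k$ toward agent
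$1$. So agent $1$ owns a child of every internal vertex, and hence all items
on some root-to-leaf path. By the second fact, she violates $\alpha$-EF$k$
toward agent $2$.

For goods, give agent $1$ the level weights and all other agents the path
weights. If agent $1$ receives no child of some internal vertex, she
violates $\alpha$-EF$k$ toward an agent who receives $k+1$ of its children.
Otherwise she owns a whole path, and agent $2$ violates $\alpha$-EF$k$
toward her. The last claim of the theorem follows from $B\le m$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Parameters and Trades}

We first fix a sufficiently small absolute constant $\varepsilon\le1/128$,
and then a sufficiently large constant $C$. Within the proof, constants
hidden by $O(\cdot)$ depend on neither. Let $K$ be the least positive
multiple of $8$ with $K\ge CL^3$, where
\[
 N=nK,\qquad H=N/8,\qquad \Lambda=NB,\qquad L=60\log_2\Lambda .
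\]
Once $C$ is fixed, $K$ is at most a constant times $\log^3(nB)$. We
construct a window EF$K$ allocation. Put
\[
 \beta=\Lambda^{-4},\qquad \delta=\Lambda^{-10},\qquad P=\Lambda^{24},
 \qquad \eta=\frac{\varepsilon}{nL}.
\]
We use without comment that $n$ and $L$ are at most $\Lambda/C$, and that
$\varepsilon K\ge1$.

For each agent $j$ and each of her scales $c$, append $2N$ dummy items worth
$2^c$ to her and zero to everyone else. This creates no new scales. Dummy
items are never allocated, and windows remain subsets of the set $[m]$ of
\emph{real} items.

Divide the items of each scale of $j$, in arrival order, into \emph{pools}
of $N$ items. For an item $h$ in a full pool $Q$, let
$\pi_j(h)=|v_j(h)|/\sum_{h'\in Q}|v_j(h')|\le2/N$. If $g$ is real and
$v_j(g)\ne0$, then the pool $Q^+$ following the pool of $g$ is full. Define
the \emph{trade}
\begin{equation}\label{eq:trade}
 z_{j,g}=\one_g-v_j(g)\sum_{h\in Q^+}\frac{\pi_j(h)}{v_j(h)}\one_h .
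\end{equation}
If $g$ is real and $v_j(g)=0$, let $z_{j,g}=\one_g$. Each coefficient on
$Q^+$ has magnitude at most $2/N$, so
\begin{equation}\label{eq:norms}
 \ip{v_j}{z_{j,g}}=0,\qquad \|z_{j,g}\|_\infty\le1,\qquad
 \|z_{j,g}\|_1\le3,\qquad \sum_g|z_{j,g}(h)|\le3 .
\end{equation}
For each scale, the trades of $j$ whose span contains a given item come from
at most two pools. Thus an item lies in the span of at most $2N$ trades of
$j$ per scale, and of at most $3\Lambda$ trades of $j$ in total.

\subsection{Views, Epochs, and Blocks}

A \emph{view} is a triple $(i,j,s)$, where $i\ne j$ and $s=2^{c+1}$ for a
scale $c$ of $i$. There are at most $n^2B$ views. The following notions are
relative to a view.

An item $g$ is \emph{heavy} if $|v_i(g)|\ge s$, and \emph{light} otherwise.
Let $f$ be $v_i$ with the heavy entries replaced by zero, and let
$f_W=f\one_W$. A window is \emph{admissible} if it has fewer than $H$ heavy
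items. Most of the proof bounds envy according to $f_W$ for admissible $W$.

An interval is \emph{flat} if it has no heavy item and there is $r\ge0$ with
$|v_i(g)-rv_j(g)|\le\delta s$ throughout the interval. Starting from the
first item, repeatedly cut off the shortest initial interval that is not
flat, until the remainder is flat or empty. Call these intervals
\emph{segments} and their last items \emph{breaks}. An interval with no
break is flat.

\begin{lemma}\label{lem:witness}
Every segment without a heavy item supports a vector $z$ with
$\|z\|_\infty\le1$, $\|z\|_1\le2$, $|\ip{v_i}{z}|>\delta s/2$, and
$\ip{v_i}{z}\ip{v_j}{z}\le0$.
\end{lemma}

\begin{proof}
Let $h$ maximize $|v_j|$ on the segment. If $v_j(h)=0$, take $z=\one_g$ for
an item with $|v_i(g)|>\delta s$. Otherwise let $r_0=v_i(h)/v_j(h)$. If
$r_0<0$ and $|v_i(h)|>\delta s/2$, take $z=\one_h$. In the remaining case,
put $r=\max\{r_0,0\}$, so that $|(r-r_0)v_j|\le\delta s/2$ on the segment.
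Some $g$ has $|v_i(g)-rv_j(g)|>\delta s$, and we take
$z=\one_g-(v_j(g)/v_j(h))\one_h$.
\end{proof}

Fix one such \emph{witness} for each of these segments. A trade of $j$ is
\emph{special} if its span contains a break, and \emph{ordinary} otherwise.
By flatness and \eqref{eq:norms},
\begin{equation}\label{eq:ordinary}
 |\ip{f}{z_{j,g}}|\le3\delta s\qquad\text{for every ordinary trade.}
\end{equation}

Cut the sequence after every $P$th break. An \emph{epoch} is the union of
two consecutive pieces, or the only piece if there is just one. A window is
\emph{short} if it has at most $P$ breaks. Every short window lies in an
epoch. Counting all views, each item lies in at most $\Lambda^2$ epochs.

For an epoch $\Gamma$, let $I_\Gamma$ consist of its endpoints, its breaks,
and its items that belong to the support of a special trade. If a special
trade has support meeting $\Gamma$, its span contains a break or an endpoint
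of $\Gamma$. There are at most $12P\Lambda$ such trades, so
$|I_\Gamma|\le\Lambda^{27}$. We now merge the sets $I_\Gamma$ of all views
into sets that barely overlap.

\begin{lemma}\label{lem:bags}
There is a family of sets, called \emph{bags}, with at most $\Lambda^{59}$
items each, such that:
\begin{enumerate}
\item every $I_\Gamma$ is contained in a bag;
\item every item lies in at most two bags, and in the span of at most
$\Lambda^2$ bags;
\item for every epoch $\Gamma$ and item $t$, among the bags that meet
$\Gamma$ and have $t$ in their span, all but at most three lie in intervals
that are flat for the view of $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Build a tree of intervals whose root is the whole sequence. At a node $J$,
mark its first item and all items of $I_\Gamma\cap J$ for epochs
$\Gamma\not\subseteq J$. The children of $J$ are its maximal unmarked
intervals. Every item is marked at exactly one node. An epoch that
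contributes marks contains an endpoint of $J$, so $J$ has at most
$3\Lambda^{29}$ marks.

Assign each epoch $\Gamma$ to the smallest node $J_\Gamma$ containing it.
Then $\Gamma$ contains a mark of $J_\Gamma$, so at most $3\Lambda^{31}$
epochs are assigned to a node. Every item of $I_\Gamma$ is marked at
$J_\Gamma$ or at a child of $J_\Gamma$. Group the epochs assigned to a node
into connected components under intersection. Each component gives one bag,
the union of its sets $I_\Gamma$. This proves the size bound and the first
property.

The bags of nodes at the same depth have disjoint spans. An item can belong
only to bags of the node that marks it or of that node's parent. Also, an
item in the span of a bag lies in one of the bag's epochs. This proves the
second property.

A bag that meets $\Gamma$ belongs to the parent of $J_\Gamma$, to
$J_\Gamma$, or to a descendant. The first three of these depths contribute
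at most three bags with $t$ in their span. A deeper node contains no item of
$I_\Gamma$. If it meets $\Gamma$, it therefore lies inside $\Gamma$ and has
no break, so it is flat.
\end{proof}

Split each bag recursively into an earlier and a later half, down to single
items. The resulting sets, including the bag itself, are its \emph{blocks}.
They form a binary tree with at most $L$ levels, so every item lies in at
most $2L$ blocks. A window $W$ \emph{cuts} a block if the block has items
both inside and outside $W$. The span of such a block contains an endpoint
of $W$. By Lemma~\ref{lem:bags}, a window cuts at most $2\Lambda^2L$ blocks.
If the window is short, all but at most $6L$ of them lie in flat intervals.

\subsection{The Weak Tilt}

Let $\mathcal Z$ list all trades of all agents and all witnesses of all
views, with repetitions. Every item lies in the span of at most $\Lambda^2$
members of $\mathcal Z$. The weak tilt of agent $\ell$ is
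\[
 y^{\rm w}_\ell=\beta\sum_{z\in\mathcal Z}\sgn\bigl(\ip{v_\ell}{z}\bigr)\,z,
 \qquad\text{so that}\qquad
 \|y^{\rm w}_\ell\|_\infty\le\Lambda^{-2}\le\varepsilon/n .
\]

\begin{lemma}\label{lem:weak}
Fix a view and an admissible window $W$ that contains $p$ segments without
heavy items. Then
\[
 \ip{f_W}{y^{\rm w}_i-y^{\rm w}_j}\ge
 \beta\sum_{g\in W}|\ip{f}{z_{j,g}}|+\frac{\beta\delta sp}{2}-s .
\]
\end{lemma}

\begin{proof}
If $z$ is supported on light items of $W$, its contribution is
$\beta(\sgn\ip{v_i}{z}-\sgn\ip{v_j}{z})\ip{v_i}{z}\ge0$. It is at least
$\beta|\ip{f}{z}|$ if $z$ is a trade of $j$ or a witness of this view. Any
other $z$ whose support meets $W$ has an endpoint or a heavy item of $W$ in
its span. There are at most $(H+2)\Lambda^2\le\Lambda^3$ such vectors. Each
contributes at least $-6\beta s\ge\beta|\ip{f}{z}|-9\beta s$, and
$9\beta\Lambda^3\le1$.
\end{proof}

\subsection{The Strong Tilt}

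Given a vector $u$, rank items by decreasing $|u|$, breaking ties by arrival
order. Let $T_u(D)$ be the first $2N$ items of a block $D$ in this ranking,
or all of $D$ if it is smaller. For a block $D$ with children $D',D''$, let
$S_u(D)=T_u(D')\cup T_u(D'')$. This set contains $T_u(D)$. Define a vector
$\varphi^D(u)$ that vanishes outside $S_u(D)$ by
\[
 \varphi^D(u)(g)=\sgn(u(g))\min\{1,|u(g)|/\mu\}\qquad(g\in S_u(D)).
\]
If $u$ has more than $N/4$ nonzero entries in $S_u(D)$, then $\mu>0$ is the
unique number for which $\|\varphi^D(u)\|_2^2=N/4$. Otherwise set $\mu=0$
and $\varphi^D(u)=\sgn u$ on $S_u(D)$. In both cases
$\|\varphi^D(u)\|_1\le4N$, and $\varphi^D(ru)=\varphi^D(u)$ for $r>0$.

Draw independent item weights $\omega(g)$ with $\Pr[\omega(g)>x]=x^{-L}$ for
$x\ge1$, and condition each of them on being at most $2$. The strong tilt is
the deterministic vector
\[
 y^{\rm s}_\ell=\eta\,\E\sum_D\omega\,\varphi^D(\omega v_\ell),
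 \qquad\text{so that}\qquad \|y^{\rm s}_\ell\|_\infty\le4\varepsilon/n .
\]
The sum is over the non-singleton blocks of all bags. The next lemma shows
that an agent gains from a block unless the two valuations are nearly
proportional on a certain set of items.

\begin{lemma}\label{lem:block}
Let $D$ be a non-singleton block, let $u,u'$ be vectors, and let $\sigma>0$.
Let $F\subseteq D$ have fewer than $H$ items, with $|u|\le\sigma$ on
$D\setminus F$. Put $\bar u=u\one_{D\setminus F}$. Let $U$ be $S_{u'}(D)$
without the first $N$ items of $D$ in the ranking of $u'$. Then there is
$r\ge0$ with $|ru'|\le3\sigma$ on $U$ and
\[
 \ip{\bar u}{\varphi^D(u)-\varphi^D(u')}\ge
 \frac1{16\sigma}\sum_{g\in U}\bigl(\bar u(g)-ru'(g)\bigr)^2-4\sigma|F| .
\]
\end{lemma}

\begin{proof}
Write $\varphi,\mu,S$ and $\varphi',\mu',S'$ for the objects belonging to
$u$ and $u'$. If $\mu>0$, then $N/4\le N/8+4N\sigma^2/\mu^2$. Hence
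$\mu\le6\sigma$.

Let $\psi(x)=\max_{|p|\le1}(xp-\mu p^2/2)$. This function is even and
nondecreasing in $|x|$, and $0\le\psi(x)\le|x|$. For $g\in S$ and $x=u(g)$,
the maximum is attained at $p=\varphi(g)$. Therefore
\[
 \ip{\bar u}{\varphi}-\frac\mu2\|\varphi\|_2^2
 \ge\sum_{g\in S}\psi(\bar u(g))-3\sigma|F|
 \ge\sum_{g\in S'}\psi(\bar u(g))-4\sigma|F| .
\]
For the second inequality, note that the sum of $\psi(\min\{|u|,\sigma\})$
over $S$ is at least its sum over $S'$. This summand equals $\psi(\bar u)$
outside $F$, and exceeds it by an amount in $[0,\sigma]$ on $F$. Since
$\mu\|\varphi\|_2^2\ge\mu\|\varphi'\|_2^2$, we obtain
\begin{equation}\label{eq:gap}
 \ip{\bar u}{\varphi-\varphi'}\ge\sum_{g\in S'}\Delta(g)-4\sigma|F|,
 \quad\text{where}\quad
 \Delta(g)=\psi(\bar u(g))-\bar u(g)\varphi'(g)+\frac\mu2\varphi'(g)^2\ge0 .
\end{equation}

Let $g\in U$. At least $N$ entries of $\varphi'$ have magnitude at least
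$|\varphi'(g)|$, so $|\varphi'(g)|\le1/2$. Take $r=\mu/\mu'$ if $\mu'>0$,
and $r=0$ otherwise. Then $ru'(g)=\mu\varphi'(g)$, which has magnitude at
most $3\sigma$. The number $d=\bar u(g)-ru'(g)$ satisfies $|d|\le4\sigma$.
We may thus use $p=\varphi'(g)+d/(8\sigma)$ in the definition of $\psi$,
which gives
\[
 \Delta(g)\ge\frac{d^2}{8\sigma}-\frac{\mu d^2}{128\sigma^2}
 \ge\frac{d^2}{16\sigma}. \qedhere
\]
\end{proof}

The random weights ensure that nearly proportional valuations make nearly
the same choices.

\begin{lemma}\label{lem:stable}
Fix a view. If a non-singleton block $D$ lies in a flat interval, then
\[
 \E\,\bigl\|\omega v_i\,\bigl(\varphi^D(\omega v_i)-\varphi^D(\omega v_j)\bigr)\bigr\|_1
 =O(N\sqrt\delta\,s).
\]
\end{lemma}

\begin{proof}
Let $r$ certify flatness. If $r=0$, the norm is at most $16N\delta s$.
Otherwise put $u=\omega v_i$, $u'=r\omega v_j$, and $\zeta=2\delta s$. On
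$D$ we have $|u|\le2s$ and $|u-u'|\le\zeta$. Use the notation of the
previous proof with $F=\varnothing$, noting that
$\varphi'=\varphi^D(\omega v_j)$.

Applying \eqref{eq:gap} with $u$ and $u'$ exchanged gives
$\ip{u'}{\varphi'-\varphi}\ge0$. Hence
\[
 \sum_{g\in S'}\Delta(g)\le\ip{u}{\varphi-\varphi'}
 \le\ip{u-u'}{\varphi-\varphi'}\le8N\zeta .
\]
On $S\cap S'$ we have
\[
 \Delta=(u-\mu\varphi)(\varphi-\varphi')+\frac\mu2(\varphi-\varphi')^2
 \ge\frac{|u|}2(\varphi-\varphi')^2 .
\]
Indeed, the first term is zero if $|u|\le\mu$. Otherwise it is
$(|u|-\mu)|\varphi-\varphi'|$, and $|\varphi-\varphi'|\le2$. By
Cauchy--Schwarz, the items of $S\cap S'$ contribute at most
$\sqrt{8Ns\cdot16N\zeta}=16N\sqrt\delta\,s$ to the norm.

The other contributions come from children $D'$ with
$T_u(D')\ne T_{u'}(D')$, which have more than $2N$ items. Let $\tau$ be the
$(2N+1)$st largest value of $|u|$ in such a child. Every item in exactly one
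of the two sets has $|u|\le\tau+2\zeta$, and half of these items lie in
$T_u(D')$. So this child contributes at most $2Y$, where
\[
 Y=(\tau+2\zeta)\cdot\bigl|\{g\in T_u(D'):|u(g)|\le\tau+2\zeta\}\bigr| .
\]
First bound the mean of $Y$ without the conditioning $\omega\le2$. Given
$g\in T_u(D')$ and all weights other than $\omega(g)$, the number $\tau$ is
fixed. The conditional probability of $|u(g)|\le\tau+2\zeta$ is at most
$1-(\tau/(\tau+2\zeta))^L\le2L\zeta/(\tau+2\zeta)$. Summing over $g$ bounds
the mean of $Y$ by $4NL\zeta$. All weights in $D'$ are at most $2$ with
probability at least $1-\Lambda^{59}2^{-L}\ge1/2$. Thus
$\E Y\le8NL\zeta=O(N\sqrt\delta\,s)$.
\end{proof}

For a view and a window $W$, define
\[
 V_W=\sum_{g:\ z_{j,g}\text{ special}}\ip{f_W}{z_{j,g}}^2 .
\]

\begin{lemma}\label{lem:strong}
For every view and admissible window $W$, we have
$\ip{f_W}{y^{\rm s}_i-y^{\rm s}_j}\ge-\Lambda^3s$. If $W$ is also short,
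then, for an absolute constant $c_0>0$,
\[
 \ip{f_W}{y^{\rm s}_i-y^{\rm s}_j}\ge
 \frac{c_0\,\varepsilon V_W}{nL^2s}-O(\varepsilon Ks).
\]
\end{lemma}

\begin{proof}
Fix $\omega$, and call a block \emph{closed} if it lies in $W$. Apply
Lemma~\ref{lem:block} to each closed non-singleton block $D$, with
$u=\omega v_i$, $u'=\omega v_j$, $\sigma=2s$, and $F$ the heavy items of
$D$. Write $r_D$ and $U(D)$ for the resulting number and set, and put
\[
 \cE_D=\sum_{g\in U(D)}\omega(g)^2\bigl(f_W(g)-r_Dv_j(g)\bigr)^2,
 \qquad \cE=\sum_D\cE_D .
\]
Since $\eta LN=\varepsilon K$ and every heavy item lies in at most $2L$
blocks, the closed blocks contribute at least
$\eta\,\E[\cE]/(32s)-2\varepsilon Ks$ to the inner product. Each cut block
contributes at least $-16\eta Ns$. There are at most $2\Lambda^2L$ cut
blocks, which proves the first claim.

Suppose that $W$ is short. Lemma~\ref{lem:stable} applies to all but $6L$
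cut blocks. The total loss from cut blocks is therefore
$O(\varepsilon Ks)(1+\Lambda^2\sqrt\delta)=O(\varepsilon Ks)$. It remains to
show that, for every $\omega$,
\begin{equation}\label{eq:variance}
 V_W=O(L\cE+NL^2s^2).
\end{equation}
Take an epoch $\Gamma\supseteq W$ and a bag containing $I_\Gamma$, and
consider only the blocks of this bag. It has at most $2L$ maximal closed
blocks. It contains every item of $W$ in the support of a special trade.
Rank items by $\omega v_j$ and write $T(D)=T_{\omega v_j}(D)$.

\emph{Ratios change little between a block and its parent.}
For a closed block $D$ with more than $2N$ items, let $\tau_D$ be the $2N$th
largest value of $|\omega v_j|$ in $D$. Put $d_D=r_D-r_{D^+}$ if $D$ has a
closed parent $D^+$, and $d_D=r_D$ otherwise. In the first case, the items
of ranks $N+1,\dots,2N$ in $D$ belong to both $U(D)$ and $U(D^+)$, so
$Nd_D^2\tau_D^2\le2\cE_D+2\cE_{D^+}$. In the second case,
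$d_D\tau_D\le6s$ by Lemma~\ref{lem:block}. Therefore
\begin{equation}\label{eq:jumps}
 \sum_DNd_D^2\tau_D^2=O(\cE+NLs^2).
\end{equation}

\emph{Approximating $f_W$.}
Let $\rho(g)$ be the sum of $d_D$ over the closed blocks with
$g\in D\setminus T(D)$. If there are such blocks, they form a path in the
tree that ends at a maximal closed block. Let $D$ be the smallest of them.
Then $\rho(g)=r_D$, and $g\in U(D)$ by minimality. If there are none, and
$g$ lies in both the bag and $W$, then $g\in T(D)$ for a maximal closed
block $D$.

Let $b=f_W-\rho v_j$ on the items of the bag, and $b=0$ elsewhere. It
follows that $\|b\|_2^2\le\cE+4NLs^2$, and that $f_W=b+\rho v_j$ on the
support of every special trade. By \eqref{eq:norms} and Cauchy--Schwarz,
\begin{equation}\label{eq:error}
 \sum_g\ip{b}{z_{j,g}}^2\le9\|b\|_2^2=O(\cE+NLs^2).
\end{equation}

\emph{Summing over special trades.}
If $v_j(g)=0$, then $\ip{\rho v_j}{z_{j,g}}=0$. Otherwise, by
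\eqref{eq:trade},
\[
 \ip{\rho v_j}{z_{j,g}}=v_j(g)\sum_{h\in Q^+}\pi_j(h)\bigl(\rho(g)-\rho(h)\bigr).
\]
Say that a closed block $D$ \emph{separates} $(g,h)$ if exactly one of the
two items lies in $D\setminus T(D)$. At most $2L$ blocks separate a pair, so
\[
 \ip{\rho v_j}{z_{j,g}}^2\le
 2L\,v_j(g)^2\sum_{h\in Q^+}\pi_j(h)\sum_{D\text{ separates }(g,h)}d_D^2 .
\]
Fix $D$ and a scale $c$ of $j$. Consider the separated pairs that come from
special trades of scale $c$, and give $(g,h)$ weight $\pi_j(h)$. Such pairs
exist only if $2^c\le\tau_D$. There are three cases.
\begin{itemize}
\item One item lies outside $D$. It then lies outside the span of $D$,
because the bag contains all items of $W$ in the support of the trade. So
the span of the trade contains the first or last item of $D$. These pairs
have total weight at most $4N$.
\item We have $g\in T(D)$. These pairs have total weight at most $2N$.
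\item We have $h\in T(D)$. These pairs have total weight at most
$2N\cdot N\cdot2/N=4N$.
\end{itemize}
Since $v_j(g)^2\le4\cdot4^c$, summing over the scales with $2^c\le\tau_D$
gives $O(N\tau_D^2)$. Thus the sum of $\ip{\rho v_j}{z_{j,g}}^2$ over
special trades is $O(L)\sum_DNd_D^2\tau_D^2$. With \eqref{eq:jumps} and
\eqref{eq:error}, this proves \eqref{eq:variance}.
\end{proof}

\subsection{A Rounding Lemma}

Consider any rule that specifies, for each round $t$ and each sequence of
earlier recipients, a probability vector $x(t)$ with entries at most $2/n$.
Let $X_j$ be the indicator vector of the bundle of $j$, and put
$\xi_j(t)=X_j(t)-x_j(t)$. A \emph{test} is a pair $(j,a)$ with a fixed
vector $a\in[-1,1]^m$. Its support and span are those of $a$.

\begin{lemma}\label{lem:round}
Let $R\ge24$ and $\theta\ge5\ln R$. If every round lies in the span of at
most $R$ tests, then some allocation satisfies, for every test $(j,a)$,
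\begin{equation}\label{eq:test}
 \ip{a}{\xi_j}\le\frac2n\|a\|_2^2+\frac1R\|a\|_1+\theta .
\end{equation}
\end{lemma}

\begin{proof}
Discard tests with $a=0$. Put $\gamma=1/(2R)$ and $p=\gamma^2/2$. For a test
and an interval $J$, let
\[
 Z_J=\sum_{t\in J}\Bigl(a(t)\xi_j(t)-\frac2na(t)^2-2\gamma|a(t)|\Bigr).
\]
The test is \emph{inside} $J$ if its support lies in $J$. It \emph{crosses}
$J$ if its support meets both $J$ and the complement of $J$. For a crossing
test, put $\alpha_J=\max_{t\in J}|a(t)|$ and
$q_J=\max\{1,\gamma/\alpha_J\}$.

We prove the following by induction on $|J|$. For every history before $J$,
there is a distribution over the recipients in $J$ under which all tests
inside $J$ surely satisfy \eqref{eq:test}, and $\E\exp(q_JZ_J)\le1$ for all
tests crossing $J$. The case $J=[m]$ gives the lemma.

At most $2R$ tests cross $J$, since the span of each contains an endpoint of
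$J$. Mark the first round of $J$ and, for each crossing test, one round
attaining $\alpha_J$. Call the maximal unmarked intervals \emph{gaps}. Go
through $J$ in order. In a marked round $t$, draw the recipient from $x(t)$.
In a gap, use the distribution given by induction for the current history.
Since $e^w\le1+w+w^2$ for $|w|\le1$, a marked round satisfies
\begin{equation}\label{eq:mgf}
 \E\bigl[\exp(qa(t)\xi_j(t))\mid\text{history}\bigr]\le\exp(2q^2a(t)^2/n)
 \qquad\text{whenever }|qa(t)|\le1 .
\end{equation}
If a test crosses a gap $J'$, Jensen's inequality gives
$\E[\exp(qZ_{J'})\mid\text{history}]\le1$ for all $0<q\le q_{J'}$.

Tests inside a gap hold by induction. Any other test inside $J$ has a mark
in its span, so there are at most $3R^2$ of them. Taking $q=1$ above gives
$\E\exp(Z_J)\le1$ for each, so each fails with probability at most
$e^{-\theta}$. Hence all tests inside $J$ hold with probability at least
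$1-3R^{-3}\ge1-p$.

Now take a test crossing $J$, and let $q=q_J$. Then $q\le q_{J'}$ for every
gap $J'$ that it crosses. For $t\in J$ we have $|qa(t)|\le1$ and
$2qa(t)^2/n\le2a(t)^2/n+\gamma|a(t)|$. By \eqref{eq:mgf}, each marked round
thus contributes a factor of at most $\exp(-q\gamma|a(t)|)$. One marked
round attains $\alpha_J$, so
\[
 \E\exp(qZ_J)\le\exp(-q\gamma\alpha_J)\le\exp(-\gamma^2)\le1-p .
\]
Finally, condition on all tests inside $J$ holding. This multiplies the
expectation by at most $1/(1-p)$, which completes the induction.
\end{proof}

\subsection{The Allocation}

Put $y_j=y^{\rm w}_j+y^{\rm s}_j$. In round $t$, define
\[
 \nu_j(t)=y_j(t)+\sum_{g<t}\xi_j(g)z_{j,g}(t),\qquad
 x_j(t)=\frac1n+\nu_j(t)-\frac1n\sum_\ell\nu_\ell(t).
\]
If $|\nu_\ell(t)|>1/(4n)$ for some $\ell$, use the uniform vector $x(t)$
instead. In both cases $x_j(t)\in[1/(2n),3/(2n)]$. We apply
Lemma~\ref{lem:round} with $R=\Lambda^{60}$ and $\theta=4L$ to four families
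of tests.

For the first two families, let $w\in[-1,1]^m$ have at most $N$ nonzero
entries. The tests $(\ell,\pm\varepsilon w/8)$ give
\begin{equation}\label{eq:small}
 |\ip{w}{\xi_\ell}|\le\varepsilon K/4+N/R+8\theta/\varepsilon\le\varepsilon K/2 .
\end{equation}

\paragraph{Pool tests.}
Let $S\subseteq[m]$ be an initial part of a pool of $j$ of scale $c$. Use
\eqref{eq:small} with $\ell=j$ and $w=v_j\one_S/2^{c+1}$. This gives
\begin{equation}\label{eq:pool}
 \Bigl|\sum_{g\in S}v_j(g)\xi_j(g)\Bigr|\le\varepsilon K2^c .
\end{equation}
A round lies in the span of at most $2n\Lambda$ of these tests.

\paragraph{Counting tests.}
For an agent $i$ and one of her scales $c$, list the real items with
$|v_i|\ge2^c$ in arrival order. A \emph{run} is a set of at most $H$
consecutive items of this list. Divide each run into four \emph{parts},
according to the sign of $v_i$ and whether the scale equals $c$. Use
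\eqref{eq:small} with $w=\one_S$ for every part $S$ and agent $\ell$. This
gives
\begin{equation}\label{eq:count}
 \frac{|S|}{2n}-\varepsilon K\le|A_\ell\cap S|\le\frac{3|S|}{2n}+\varepsilon K .
\end{equation}
A round lies in the span of at most $8n^2BH^2\le\Lambda^4$ of these tests.

\paragraph{Tests for the weak tilt.}
For each view, consider two vectors $a$ with bounds $M\ge\|a\|_\infty$. The
first is $a(g)=\ip{f}{z_{j,g}}$, with $M=3s$. The second is its restriction
to ordinary trades, with $M=3\delta s$ by \eqref{eq:ordinary}. Cut $[m]$
into consecutive groups, closing a group as soon as its sum of $|a|$ reaches
$\Lambda^9M$. For each closed group $G$, use the test
$(j,\beta a\one_G/(2M))$. It gives
\[
 \ip{a\one_G}{\xi_j}\le
 \Bigl(\frac\beta2+\frac1R+\frac{2\theta}{\beta\Lambda^9}\Bigr)\|a\one_G\|_1
 \le\beta\|a\one_G\|_1 .
\]
A window consists of closed groups and parts of at most two further groups.
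Hence, for every window $W$,
\begin{equation}\label{eq:long}
 \sum_{g\in W}a(g)\xi_j(g)\le\beta\sum_{g\in W}|a(g)|+4\Lambda^9M .
\end{equation}
A round lies in the span of at most two of these tests per view.

\paragraph{Tests for the strong tilt.}
For each view and short window $W$, let $a(g)=\ip{f_W}{z_{j,g}}$ for special
trades and $a(g)=0$ otherwise. Then $\|a\|_\infty\le3s$ and
$\|a\|_1\le36P\Lambda s$. The test $(j,\theta a/(\varepsilon Ks))$ gives
\begin{equation}\label{eq:special}
 \sum_{g:\ z_{j,g}\text{ special}}\xi_j(g)\ip{f_W}{z_{j,g}}
 \le\frac{8LV_W}{\varepsilon Kns}+2\varepsilon Ks .
\end{equation}
If $W$ lies in the epoch $\Gamma$, then $a$ depends only on
$W\cap I_\Gamma$. So each epoch gives at most $\Lambda^{54}$ distinct
nonzero tests. Suppose that one of them has round $t$ in its span. Then
either $t\in\Gamma$, or $\Gamma$ meets the support of a trade of $j$ whose
span contains $t$. This allows at most $2+6\Lambda(N+1)\le\Lambda^3$ epochs
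per view, and hence at most $\Lambda^{59}$ tests.

\medskip
In total, a round lies in the span of at most $R$ tests. Fix an allocation
that satisfies all of them.

The sum $\sum_{g<t}\xi_j(g)z_{j,g}(t)$ involves only the pool of $j$ that
precedes the pool of $t$. By \eqref{eq:trade} and \eqref{eq:pool}, its
magnitude is at most $\varepsilon K2^c/(N2^c)=\varepsilon/n$. Thus
$|\nu_j(t)|\le6\varepsilon/n$, and the uniform vector is never substituted.
Since $z_{j,t}(t)=1$, for every view and window we obtain
\begin{equation}\label{eq:identity}
 \ip{f_W}{X_j-X_i}=-\ip{f_W}{y_i-y_j}
 +\sum_g\xi_j(g)\ip{f_W}{z_{j,g}}-\sum_g\xi_i(g)\ip{f_W}{z_{i,g}} .
\end{equation}

\subsection{Envy on Light Items}

\begin{lemma}\label{lem:light}
For every view and admissible window $W$, we have
$\ip{f_W}{X_j-X_i}\le O(\varepsilon Ks)$.
\end{lemma}

\begin{proof}
We bound the terms of \eqref{eq:identity}. Note that $f_W$ is a difference
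of two vectors of the form $f_{[t]}$, where $[0]=\varnothing$.

\emph{The trades of $i$.}
If $g>t$, or $g$ is heavy, or $v_i(g)=0$, then $\ip{f_{[t]}}{z_{i,g}}=0$.
Otherwise this inner product equals
$v_i(g)\sum_{h\in Q^+,\,h>t}\pi_i(h)$. The last sum lies in $[0,1]$ and
depends only on the pool of $g$. At most two pools per scale contribute. By
\eqref{eq:pool},
\[
 \Bigl|\sum_g\xi_i(g)\ip{f_{[t]}}{z_{i,g}}\Bigr|
 \le\sum_{c:\,2^c<s}2\varepsilon K2^c\le2\varepsilon Ks .
\]
So the last sum in \eqref{eq:identity} has magnitude $O(\varepsilon Ks)$.

\emph{Windows that are not short.}
Such a window contains at least $P$ whole segments, and at least
$P-H\ge P/2$ of them have no heavy item. By Lemmas~\ref{lem:weak}
and~\ref{lem:strong},
\[
 \ip{f_W}{y_i-y_j}\ge\beta\sum_{g\in W}|\ip{f}{z_{j,g}}|
 +\Lambda^{10}s/4-2\Lambda^3s .
\]
We have $\ip{f_W}{z_{j,g}}=\one_W(g)\ip{f}{z_{j,g}}$, except for at most
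$6\Lambda$ trades whose span contains an endpoint of $W$. By \eqref{eq:long}
for the first vector, the sum over the trades of $j$ in \eqref{eq:identity}
is at most $\beta\sum_{g\in W}|\ip{f}{z_{j,g}}|+O(\Lambda^9s)$. The tilts
exceed this, which proves the lemma for these windows.

\emph{Short windows.}
We first claim that, for every $t$,
\begin{equation}\label{eq:boundary}
 \Bigl|\sum_{g\le t:\ z_{j,g}\text{ ordinary}}
 \xi_j(g)\ip{f-f_{[t]}}{z_{j,g}}\Bigr|=O(\varepsilon Ks).
\end{equation}
All contributing trades lie in the maximal interval without breaks that
contains $t$. Let $r$ certify that this interval is flat. For a contributing
trade of scale $c$, we have $r2^c\le(1+\delta)s$ and
\[
 \ip{f-f_{[t]}}{z_{j,g}}=-v_j(g)\sum_{h\in Q^+,\,h>t}\pi_j(h)\frac{f(h)}{v_j(h)} .
\]
The last sum depends only on the pool of $g$ and has magnitude at most
$r+\delta s2^{-c}$. The trades of one pool have spans with a common right
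endpoint, so the contributing items of the pool are consecutive in it. At
most two pools per scale contribute. By \eqref{eq:pool}, the left-hand side
of \eqref{eq:boundary} is at most
$\sum_c4\varepsilon K(r2^c+\delta s)$, summed over the contributing scales.
The terms $r2^c$ sum to at most $4s$, and $B\delta\le1$. This proves the
claim.

Apply \eqref{eq:boundary} at both ends of $W$, and then \eqref{eq:long} for
the second vector, for which $4\Lambda^9M\le s$. This gives
\[
 \sum_{g:\ z_{j,g}\text{ ordinary}}\xi_j(g)\ip{f_W}{z_{j,g}}
 \le\beta\sum_{g\in W}|\ip{f}{z_{j,g}}|+O(\varepsilon Ks).
\]
By Lemma~\ref{lem:weak}, the weak tilt cancels the first term on the right.
For the special trades, use \eqref{eq:special} and Lemma~\ref{lem:strong}.
Altogether,
\[
 \ip{f_W}{X_j-X_i}\le
 \Bigl(\frac{8L}{\varepsilon K}-\frac{c_0\varepsilon}{L^2}\Bigr)\frac{V_W}{ns}
 +O(\varepsilon Ks).
\]
The coefficient in parentheses is nonpositive, because $K\ge CL^3$ and we
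may take $C\ge8/(c_0\varepsilon^2)$.
\end{proof}

\subsection{Completing the Proof}

Choose $\varepsilon$ so that the bound in Lemma~\ref{lem:light} is at most
$Ks/64$. By \eqref{eq:count}, a bundle contains at most
$3K/16+4\varepsilon K\le K/4$ items of any run.

Fix agents $i\ne j$ and a window $W$. If fewer than $H$ items of $W$ have
nonzero value for $i$, then these items, if any, form a run. Removing them
from $A_i$ and $A_j$ takes at most $K/2$ removals and leaves no envy.

Otherwise, let $c$ be the scale of the $H$th largest value of $|v_i|$ in
$W$, and put $s=2^{c+1}$. Then $W$ is admissible for the view $(i,j,s)$. Let
$F$ be the set of heavy items in $W$, and let $G$ consist of the first $H$
items of $W$ with $|v_i|\ge s/2$. The set $G$ is a run for the scale $c$.
The set $F$ is empty or a run for the next larger scale of $i$.

Below, goods and chores are meant according to $i$. Remove the goods of
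$F\cup G$ from $A_j$, and the chores of $F\cup G$ from $A_i$. These are at
most $K$ items. The remaining envy of $i$ toward $j$ on $W$ equals
$\ip{f_W}{X_j-X_i}$ minus the sum of $|v_i|$ over the following items:
\begin{itemize}
\item the light goods of $G$ in $A_j$ and the light chores of $G$ in $A_i$,
which were removed;
\item the goods of $F$ in $A_i$ and the chores of $F$ in $A_j$, which $f_W$
did not count.
\end{itemize}
Thus each of the four parts of $G$ has an agent in $\{i,j\}$ all of whose
items in that part appear in this list. By \eqref{eq:count}, the list
contains at least $H/(2n)-4\varepsilon K\ge K/32$ items. Each has magnitude
at least $s/2$. The remaining envy is therefore at most $Ks/64-Ks/64=0$, and
the allocation is window EF$K$. \qed

\end{document}
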